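# The Approximability of Scenario Reduction with Fortet–Mourier Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal reduction of a discrete probability measure from $N$ to $n$ scenarios. The transportation cost is of Fortet–Mourier type and involves a growth function $h$. We ask how $h$ affects the accuracy attainable in polynomial time, when the input consists of the probabilities, distances and growth factors up to scaling. Unless P = NP, a constant approximation ratio is attainable if and only if $\max\{1,h\}$ is doubling. For every $h$, a new randomized backward algorithm attains the expected ratio $N^{O(\log\log\log N/\log\log N)}$ in expected polynomial time. In every nondoubling case, the randomized exponential time hypothesis excludes the ratio $N^{\beta/\log\log N}$ for some $\beta>0$, even for scenarios in the plane with the maximum norm. The hard instances have unequal probabilities.

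## 1 Introduction

The stability of a stochastic program

$$\min\Big\{\int_\Omega f_0(\omega,x)\,P(d\omega):x\in X\Big\},\qquad \Omega\subset\mathbb R^s,$$

under changes of $P$ depends on the continuity properties of its integrand. In [6,11] these are expressed by an estimate $|f_0(\omega,x)-f_0(\tilde\omega,x)|\le g(\|x\|)\,c(\omega,\tilde\omega)$, where

$$c(\omega,\tilde\omega):=\max\{H(\|\omega-\omega_0\|),H(\|\tilde\omega-\omega_0\|)\}\,\|\omega-\tilde\omega\|,\qquad H:=\max\{1,h\}.\tag{1}$$

The growth function $h:\mathbb R_+\to\mathbb R_+$ may be any continuous nondecreasing function with $h(0)=0$. Linear recourse models lead to polynomial growth. Exponential growth appears when the scenarios are logarithms of prices, as in $f_0(\omega,x)=xe^{\omega}$.

Let $P$ have distinct scenarios $\omega_i$ with probabilities $p_i>0$, $i\in I:=\{1,\dots,N\}$. The least cost of transporting $P$ to a measure carried by the scenarios in $S\subset I$ is

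$$D(S):=\sum_{i\in I}p_i\min_{j\in S}c(\omega_i,\omega_j),$$

and this cost bounds the corresponding Fortet–Mourier distance [6]. Heitsch and Römisch [11] developed their forward and backward heuristics for the problem

$$D_n^{\min}:=\min\{D(S):S\subset I,\ \#S=n\}.\tag{2}$$

They describe (2) as a set-covering problem and note the lack of error estimates.

Such estimates are known when $c$ is a metric. Then (2) is the metric $k$-median problem, which admits constant ratios; see [4], the recent work [17], and [19] for Wasserstein scenario reduction. The simultaneous backward reduction of [11] then has ratio $O(\log N)$ [5]. For arbitrary costs no finite ratio is attainable unless P = NP, although $O(n\log N)$ scenarios suffice for a constant ratio [15].

The costs (1) lie between these two cases. In [12] they are replaced by their shortest-path metric, which changes the objective. For (2) itself we know of no earlier ratio that is independent of $h$, and of no hardness beyond the metric case. In the present paper we ask for which $h$ problem (2) behaves like a metric problem, and how hard it is for the others.

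An *$h$-instance* consists of $n<N$ and positive rationals $p_i$, $w_i$, $d_{ij}$ ($i\ne j$). We require that, for some points $\omega_0,\dots,\omega_N$ of a finite-dimensional normed space, the $w_i$ are proportional to $H(\|\omega_i-\omega_0\|)$ and the $d_{ij}$ are proportional to $\|\omega_i-\omega_j\|$. Common factors do not affect approximation ratios. Hence we do not normalize the $p_i$, and we compute $D$ from

$$c_{ij}:=\max\{w_i,w_j\}\,d_{ij},\qquad d_{ii}:=0.\tag{3}$$

We call $H$ *doubling* if $H(2r)\le\Delta H(r)$ for some constant $\Delta$ and all $r\ge0$. Logarithms are binary.

In Section 2 we adapt known methods to obtain constant ratios in two situations: $H$ is doubling, or a fixed percentage of additional scenarios may be kept.

In Section 3 we develop a randomized backward algorithm that keeps exactly $n$ scenarios. Its expected ratio is $N^{O(\log\log\log N/\log\log N)}$, uniformly in $h$.

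In Section 4 we construct instances whose minimal distance is, up to a small error, proportional to a power of a vertex cover number. In Section 5 we realize them in the plane for every nondoubling $H$. This shows that doubling is necessary for a constant ratio unless P = NP. Under the randomized exponential time hypothesis, it also shows that the exponent of Section 3 is optimal up to a factor $O(\log\log\log N)$.

## 2 Scenario Reduction with Constant Ratio

The first result uses the reduced costs of [12].

**Proposition 2.1 (doubling growth)**
*If $H$ is doubling with constant $\Delta$, then (2) can be approximated on $h$-instances within the factor $28\Delta$ in polynomial time.*

**Proof:** Let $\hat c\le c$ be the shortest-path metric on $I$ generated by $c$. Consider $i\neq j$ with $r:=\|\omega_i-\omega_0\|\ge\|\omega_j-\omega_0\|$, and any path from $i$ to $j$. Follow it to its first point at distance less than $r/2$ from $\omega_0$, or to $j$ if there is none.

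This part has length at least $\min\{r/2,\|\omega_i-\omega_j\|\}\ge\|\omega_i-\omega_j\|/4$. Each of its steps starts at a point with growth factor at least $H(r/2)\ge H(r)/\Delta$. Hence $c\le4\Delta\hat c$. It remains to apply to $\hat c$ the $20/3$-approximation for weighted metric $k$-median from [4]. □

For general $h$, suppose that $n'\ge n$ scenarios may be kept. We use the filtering method of Lin and Vitter [15,16], followed by a move to nearby scenarios of least weight.

**Algorithm 2.2 (filtering)**

**Step 1:** Minimize $\sum_{i,j}p_ic_{ij}x_{ij}$ subject to $\sum_jx_{ij}=1$, $0\le x_{ij}\le y_j$ and $\sum_jy_j=n$.

**Step 2:** Let $r_i$ be the least number such that $F_i:=\{j:c_{ij}\le r_i\}$ satisfies $\sum_{j\in F_i}x_{ij}>n/(n'+1)$. Set $R_i:=r_i/w_i$.

**Step 3:** Scan $I$ by nondecreasing $R_i$. Accept $i$ if $F_i$ is disjoint from $F_z$ for all previously accepted $z$.

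**Step 4:** For each accepted $z$, put into $S$ an index $b_z$ that minimizes $w_j$ subject to $d_{zj}\le2R_z$.

**Proposition 2.3 (additional scenarios)**
*For every $h$, Algorithm 2.2 returns a set $S$ with $\#S\le n'$ and*

$$D(S)\le\frac{4(n'+1)}{n'+1-n}\,D_n^{\min}.$$

**Proof:** The accepted sets are disjoint and have $y$-mass greater than $n/(n'+1)$. Hence there are at most $n'$ of them.

For each $i$ there are an accepted $z$ with $R_z\le R_i$ and an index $j\in F_i\cap F_z$. Note that $d_{zj}\le R_z$, and write $b=b_z$. If $d_{iz}\le2R_z$, then $w_b\le w_i$ and $c_{ib}\le4w_iR_z\le4r_i$. Otherwise $d_{ij}>R_z$, so that $d_{ib}\le d_{ij}+3R_z\le4d_{ij}$. Since $w_b\le w_j$, we again obtain $c_{ib}\le4c_{ij}\le4r_i$.

Finally, $\sum_jc_{ij}x_{ij}\ge(1-\frac n{n'+1})r_i$, and the value of the linear program is at most $D_n^{\min}$. □

Thus $\lfloor(1+\alpha)n\rfloor$ scenarios give the ratio $4(1+1/\alpha)$. With exactly $n$ scenarios we only obtain $4(n+1)$.

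## 3 Backward Reduction for General Growth Functions

In this section $d$ is any metric on $I$, and the $w_i$ are any positive numbers. By [8], one can sample in polynomial time an ultrametric $d'\ge d$ with $\mathbb E\,d'_{ij}\le O(\log N)\,d_{ij}$ for all $i,j$. The costs (3) inherit both inequalities. At the expense of a factor $O(\log N)$ in the expected ratio, we therefore assume that $d$ is an ultrametric.

There is then a binary tree of subsets of $I$, called *clusters*, with root $I$ and the singletons as leaves, such that $d_{ij}$ is the diameter of the smallest cluster containing $i$ and $j$. Two clusters are nested or disjoint. In each cluster $x$ we fix an index $\ell(x)$ of least weight. The symbol $\subset$ allows equality.

For $i\in I$, let $0=r_0<\dots<r_m$ be the distinct values of $c_{ij}$, $j\in I$. For each $k<m$ we introduce the *demand* $F=\{j:c_{ij}\le r_k\}$ with *penalty* $\pi(F):=p_i(r_{k+1}-r_k)$. Demands are counted with multiplicity, and $\pi$ is extended additively to families. For $S\ne\emptyset$ we have

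$$D(S)=\pi(\{F:F\cap S=\emptyset\}).\tag{4}$$

Let $\operatorname{top}F$ be the smallest cluster containing $F$. A cluster $x$ *serves* $F$ if $x\subset\operatorname{top}F$ and $x\cap F\ne\emptyset$. In that case, every cluster between $x$ and $\operatorname{top}F$ serves $F$ as well. A family of clusters serves a family of demands if each demand is served by some member.

**Lemma 3.1 (demands)**
*(a) If $x$ serves $F$, then $\ell(x)\in F$.*
*(b) The family of demands has VC-dimension at most 16.*

**Proof:** Let $F=\{j:c_{ij}\le r\}$.

(a) If $i\notin x$, all members of $x$ have the same distance from $i$. Hence $\ell(x)$ minimizes $c_{ij}$ over $j\in x$.

If $i\in x$, then $w_{\ell(x)}\le w_i$ and $c_{i\ell(x)}\le w_i\operatorname{diam}(\operatorname{top}F)$. Since $i\in F$, some $j\in F$ has $d_{ij}=\operatorname{diam}(\operatorname{top}F)$. Thus $c_{i\ell(x)}\le c_{ij}\le r$.

(b) Let $L\subset I$ have $m$ elements, and let $z\in L$ be nearest to $i$. Then $d_{ij}=\max\{d_{iz},d_{zj}\}$ for $j\in L$. Hence $F\cap L$ is empty or is described by

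$$w_jd_{iz}\le r,\qquad w_id_{zj}\le r,\qquad w_jd_{zj}\le r.$$

For fixed $z$, each condition selects one of at most $m+1$ subsets of $L$. So there are at most $(m+1)^4$ sets $F\cap L$, and $18^4<2^{17}$. □

By (a) and (4), it suffices to discard demands of small total penalty so that the remaining ones can be served by $n$ clusters.

The number of clusters needed for a given family $\mathcal E$ of demands is found by a greedy procedure of the kind used for totally balanced matrices [13]. Scan the clusters from the leaves upwards. Select $v$ if some $F\in\mathcal E$ with $\operatorname{top}F=v$ is not yet served. We call the selected family $O$ the *greedy cover* of $\mathcal E$, and set

$$\mathcal E_v:=\{F\in\mathcal E:\operatorname{top}F\subset v\},\qquad O_v:=\{x\in O:x\subset v\},\qquad\tau(v):=\#O_v.$$

**Lemma 3.2 (greedy cover)**
*For each cluster $v$, $O_v$ is a smallest family serving $\mathcal E_v$.*

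**Proof:** By construction, $O_v$ serves $\mathcal E_v$. For $x\in O_v$, let $F_x\subset x$ be a demand that caused its selection. If $y\in O$ is a proper subset of $x$, then $y$ does not serve $F_x$, so $y\cap F_x=\emptyset$. Hence the $F_x$ are pairwise disjoint. By Lemma 3.1(a), no cluster serves two of them. □

Next we show that one cluster can always be saved cheaply. The lemma plays the role of the one-step estimate in [5].

**Lemma 3.3 (cheap backward step)**
*Let $k:=\tau(I)>n$. There is $X\subset\mathcal E$ with $\pi(X)\le5D_n^{\min}/(k-n)$ such that $\mathcal E\setminus X$ can be served by at most $k-1$ clusters.*

**Proof:** Let $O^*$ consist of the $n$ singletons of a solution of (2). Let $X^*$ be the family of demands in $\mathcal E$ that $O^*$ does not serve. Then $\pi(X^*)\le D_n^{\min}$. If $k-n\le5$, take $X=X^*$.

Otherwise put $s(v):=\mathbf 1_O(v)-\mathbf 1_{O^*}(v)$. From the leaves upwards, define $a(v)$ as $s(v)$ plus a contribution from each child $y$. This contribution is $-1$ if $y$ is marked and $a(y)$ otherwise. Mark $v$ if $a(v)\ge2$. Then $a\le3$ everywhere.

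Let $v$ be marked or equal to $I$. Let $B_v$ be the family of its maximal marked proper subclusters, and let $T_v$ consist of the subclusters of $v$ that lie in no member of $B_v$. The families $T_v$ partition the tree, and

$$\sum_{x\in T_v}s(x)=a(v)+\#B_v.$$

If $t$ clusters are marked, summation gives $k-n\le4t+1$. Hence $t\ge(k-n)/5$. So for some marked $v$, the family $X:=\{F\in X^*:\operatorname{top}F\in T_v\}$ satisfies the penalty bound.

The family

$$(O\setminus T_v)\cup(O^*\cap T_v)\cup B_v\cup\{v\}$$

has at most $k-a(v)+1\le k-1$ members. We check that it serves every $F\in\mathcal E\setminus X$.

If $\operatorname{top}F\in T_v$, then $F$ is served by a member of $O^*$. That member belongs to $T_v$, or it lies in a member of $B_v$, which then serves $F$.

If $\operatorname{top}F\notin T_v$, then $F$ is served by a member of $O$. Should that member belong to $T_v$, we have $v\subset\operatorname{top}F$, and $v$ serves $F$. □

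To find such a step, we solve a more general problem recursively. Let $\tau(v)\ge1$. A *lift* of $v$ is a pair $(X,L)$ such that

- $X\subset\mathcal E_v$,
- $L$ is a family of at most $\tau(v)$ subclusters of $v$, with $v\in L$, and
- $L$ serves $\mathcal E_v\setminus X$.

Its cost is $\pi(X)$. Let $U(v)$ be the least cost of a lift of $v$.

We enlarge the tree by a root $I^+:=I\cup\{0\}$ with children $I$ and $\{0\}$. The two new clusters serve no demand. Hence $U(I^+)$ is the least penalty for saving one cluster.

Fix $v$ with $\tau(v)\ge1$, and let $Q\subset O_v$ have one or two members. Define $O^Q$ by deleting $Q$ from $O_v$ and, if $\#Q=2$, adding the smallest cluster containing both members of $Q$. Thus $\#O^Q\le\tau(v)-1$.

An *item* is a cluster $x\subset v$ with $\tau(x)\ge1$ that contains no member of $Q$. Let $\mathcal F^Q$ consist of the demands in $\mathcal E_v$ not served by $O^Q\cup\{v\}$. Each $F\in\mathcal F^Q$ is served by a member of $Q$. Therefore $\operatorname{top}F$ lies in no item, and every item that meets $F$ serves it. For a family $A$ of items, put

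$$\mathcal F^Q(A):=\{F\in\mathcal F^Q:F\cap x=\emptyset\text{ for all }x\in A\}.$$

**Lemma 3.4 (recursion for lifts)**
*(a) From $Q$, $A$ and lifts $(X_x,L_x)$ of all $x\in A$, one obtains in polynomial time a lift of $v$ of cost at most $\sum_{x\in A}\pi(X_x)+\pi(\mathcal F^Q(A))$.*

*(b) There are $Q$ and a family $A^*$ of pairwise disjoint items such that*

$$\sum_{x\in A^*}U(x)+\pi(\mathcal F^Q(A^*))\le U(v).$$

**Proof:** (a) Passing to the maximal members of $A$, we may assume that they are disjoint. In $O^Q\cup\{v\}$, replace $O_x$ by $L_x$ for each $x\in A$. The resulting family has at most $\tau(v)$ members. Discard $\mathcal F^Q(A)$ and all $X_x$.

Let $F\in\mathcal E_v$ be retained. If $\operatorname{top}F\subset x$ for some $x\in A$, then $L_x$ serves $F$. If this is not the case but $F$ meets some $x\in A$, then $x\in L_x$ serves $F$. If $F$ meets no member of $A$, then $F\notin\mathcal F^Q$. So $F$ is served by a member of $O^Q\cup\{v\}$, and this member has not been replaced.

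(b) Let $(X,L)$ be a cheapest lift of $v$. Let $O'$ be the greedy cover of

$$\mathcal E':=\{F\in\mathcal E_v\setminus X:\operatorname{top}F\ne v\},$$

with counting function $\tau'$, and put $e:=\tau-\tau'$. By Lemma 3.2 we have $e\ge0$. Moreover $e(v)\ge1$, because $L\setminus\{v\}$ serves $\mathcal E'$. For $x\subset v$ define

$$g(x):=e(x)+\mathbf 1_{O'}(x)=\mathbf 1_O(x)+\sum_{y\text{ child of }x}e(y).\tag{5}$$

We use the following descent. Suppose that $e(x)\ge1$ and that $g\le1$ on all subclusters of $x$. Then $x\notin O'$, and either $x\in O$ or some child $y$ has $e(y)\ge1$. Repeating this argument, we find $u\in O_x$ such that no cluster $y$ with $u\subset y\subset x$ belongs to $O'$.

*Case 1: $g\le1$ on all subclusters of $v$.* Apply the descent to $v$ and put $Q:=\{u\}$. Then no member of $O'$ contains $u$.

*Case 2: otherwise.* Choose a minimal cluster $x_0\subset v$ with $g(x_0)\ge2$. Its children have $e\le1$. So two of the three summands on the right of (5) equal 1 at $x_0$. From each of these two we obtain a member of $Q$: the cluster $x_0$ for the summand $\mathbf 1_O(x_0)$, and the result of the descent from $y$ for a summand $e(y)$. The smallest cluster containing both members is $x_0$, so $x_0\in O^Q$. Any member of $O'$ that contains a member of $Q$ also contains $x_0$.

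In both cases, let $A^*$ consist of the maximal members of the family of items in $O'$. For $x\in A^*$, the pair $(X\cap\mathcal E_x,O'_x)$ is a lift of $x$. Hence $U(x)\le\pi(X\cap\mathcal E_x)$.

Now let $F\in\mathcal F^Q\setminus X$. Then $F\in\mathcal E'$, so some $y\in O'$ serves $F$, and $\tau(y)\ge\tau'(y)\ge1$. Suppose that $y$ is not an item. Then we are in Case 2 and $x_0\subset y\subset\operatorname{top}F$. Since $F$ meets a member of $Q$, the cluster $x_0\in O^Q$ serves $F$, a contradiction. So $y$ is an item, and $F$ meets a member of $A^*$.

This proves $\mathcal F^Q(A^*)\subset X$. The families $\mathcal F^Q(A^*)$ and $X\cap\mathcal E_x$, $x\in A^*$, are pairwise disjoint, and the assertion follows. □

Each step of this recursion is a weighted covering problem. Its depth may be of order $N$, so even a constant loss per step would be too much. We therefore make the loss on an item depend on its relative size, in such a way that the losses telescope.

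For small items we round a linear program by sampling, as in [2,7]. We use the $\varepsilon$-net theorem [10] in the following form. For a finite set system of VC-dimension at most 16, a probability measure and $\alpha\in(0,1]$, a sample of $O(\alpha^{-1}\log(2/\alpha))$ independent points meets all sets of measure at least $\alpha$ with probability at least $3/4$.

With an absolute integer constant $C\ge1$ determined in the next proof, let

$$q:=2+\lceil\sqrt{\log N}\,\rceil,\qquad\varepsilon:=\frac{\log\big(C(1+\log q)^3\big)}{\log q}=O\Big(\frac{\log\log\log N}{\log\log N}\Big).$$

The quotient defining $\varepsilon$ decreases in $q$, and $\varepsilon\ge3/\log q$. Hence

$$C(1+\log t)^3\le t^\varepsilon\quad(t\ge q),\qquad 2^\varepsilon\ge1+1/q.\tag{6}$$

**Lemma 3.5 (size-dependent covering)**
*Let $v$, $Q$ and rational costs $a(x)\ge0$ of the items be given, and put $k:=\tau(v)$. In expected polynomial time one can find a family $A$ of items such that*

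$$\sum_{x\in A}a(x)+\pi(\mathcal F^Q(A))\le\sum_{x\in A^*}\Big(\frac k{\tau(x)}\Big)^{\varepsilon}a(x)+2\pi(\mathcal F^Q(A^*))\tag{7}$$

*for every family $A^*$ of pairwise disjoint items.*

**Proof:** We enumerate polynomially many guesses and return the best outcome. So it suffices to obtain (7) for a fixed $A^*$ and the correct guess. Note that $\sum_{x\in A^*}\tau(x)\le k$. Call an item *large* if $\tau(x)>k/q$, and *small* otherwise.

*Large items.* At most one member of $A^*$ has $\tau(x)>k/2$. If there is one, guess it and put it into $A$.

If $A^*$ has other large members, guess their maximal cost $\bar a$. There are fewer than $q$ minimal large items, since they are disjoint. Each of these other members $x$ contains a minimal large item $z$, and different members contain different ones. Guess which $z$ are used. For each of them, guess the value $b$ obtained by rounding $a(x)$ up within the grid $\{j\bar a/q^2:0\le j\le q^2\}$. Put into $A$ the largest item that contains $z$ and has cost at most $b$. This item contains $x$.

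The total excess cost is at most $\bar a/q\le(2^\varepsilon-1)\bar a$. The member of cost $\bar a$ has $k/\tau(x)\ge2$. Hence the large members of $A^*$ on the right of (7) pay for all items chosen so far. The number of guesses is $O(N^2(q^2+2)^q)=N^{2+o(1)}$.

*Small items.* Assign a small item $x$ to the class $j(x):=\lceil\log(k/\tau(x))\rceil\ge1$. Introduce variables $y_x\ge0$ for the small items and $z_F\ge0$ for the demands in $\mathcal F^Q$ not yet met by $A$. Solve the linear program

$$\min\Big\{\sum_xCj(x)^3a(x)y_x+2\sum_F\pi(F)z_F:\ z_F+\sum_{x\cap F\ne\emptyset}y_x\ge1\ \text{for all }F,\ \ \sum_x\tau(x)y_x\le k\Big\}.$$

The small members of $A^*$ provide a feasible point. By (6), its value is at most the remaining part of the right-hand side of (7). It is therefore enough to round an optimal point at a cost not exceeding its value.

The demands with $z_F\ge1/2$ may stay unmet, since the second sum pays their penalties. Put $\beta_j:=1/(2j(j+1))$, so that $\sum_{j\ge1}\beta_j=1/2$. Every other demand receives $y$-mass at least $\beta_j$ from some class $j$. Assign it to such a class.

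Consider a class $j$ with assigned demands. Its total mass $Y_j$ satisfies $\beta_j\le Y_j\le2^j$. An item $x$ meets $F\in\mathcal F^Q$ exactly when $\ell(x)\in F$. So by Lemma 3.1 the demands induce a set system of VC-dimension at most 16 on the items.

Apply the $\varepsilon$-net theorem to the probabilities $y_x/Y_j$ with $\alpha=\beta_j/Y_j$. A sample of $O(j^3Y_j)$ items meets all assigned demands with probability at least $3/4$. For a suitable absolute $C$, Markov's inequality shows that its cost is at most $Cj^3\sum_{j(x)=j}a(x)y_x$ with probability at least $1/2$. Repeat the sampling until both properties hold, and add the sample to $A$. □

**Algorithm 3.6 (backward reduction by lifting)**

**Step 1:** Sample the ultrametric. Let $\mathcal E$ be the family of all demands.

**Step 2:** Compute the greedy cover $O$ of $\mathcal E$. If $\#O\le n$, return any set $S\supset\{\ell(x):x\in O\}$ with $\#S=n$.

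**Step 3:** From the leaves upwards, compute a lift of each cluster $v$ with $\tau(v)\ge1$, and denote its cost by $a(v)$. To do so, apply Lemmas 3.5 and 3.4(a) to every $Q$ and keep the cheapest result.

**Step 4:** Let $(X,L)$ be the lift of $I^+$. Replace $\mathcal E$ by $\mathcal E\setminus X$ and go to Step 2.

**Theorem 3.7 (subpolynomial ratio)**
*For all costs of the form (3), and hence for every $h$, Algorithm 3.6 runs in expected polynomial time and returns a set $S$ of $n$ scenarios with*

$$\mathbb E\,D(S)\le N^{O(\log\log\log N/\log\log N)}\,D_n^{\min}.$$

*The implied constant is absolute.*

**Proof:** We first work in the sampled ultrametric and show by induction that $a(v)\le2\tau(v)^\varepsilon U(v)$. All items are proper subclusters of $v$. With $Q$ and $A^*$ from Lemma 3.4(b), inequality (7) gives

$$a(v)\le\sum_{x\in A^*}\Big(\frac{\tau(v)}{\tau(x)}\Big)^\varepsilon2\tau(x)^\varepsilon U(x)+2\pi(\mathcal F^Q(A^*))\le2\tau(v)^\varepsilon U(v).$$

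By Lemma 3.3, a round with $\#O=k>n$ thus discards a penalty of at most $10N^\varepsilon D_n^{\min}/(k-n)$. By Lemma 3.2, we have $k\le N$, and each round decreases $k$. So there are fewer than $N$ rounds, each with $O(N^3)$ applications of Lemma 3.5.

The final set meets all remaining demands by Lemma 3.1(a). Hence (4) yields

$$D(S)\le10N^\varepsilon(1+\ln N)\,D_n^{\min}.$$

The return to the original metric costs a factor $O(\log N)$ in expectation. The logarithmic factors are absorbed by the exponent. □

## 4 Minimal Distances of Nested Switches

We now construct instances in which the recursion of Section 3 loses a constant factor at every level. One level encodes a vertex cover problem. Its shape resembles the reduction for priority tree cover in [3]. Amplification by recursive composition is also a known device; see, e.g., [9].

The idea is that each level has exactly one spare scenario. It can either meet all demands of its own level or be made available to the next level. In the second case, its own level must be covered by spare scenarios from the level below.

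Let $\Gamma=(V,E)$ be a graph with $V=\{1,\dots,m\}$ and $E\ne\emptyset$. Replace each edge $e=\{a,b\}$ by the path $a,(e,a),(e,b),b$. The resulting graph $\Gamma'$ has $\nu:=m+2\#E$ vertices and vertex cover number

$$K:=\#E+\operatorname{vc}(\Gamma).$$

Indeed, each path needs an inner vertex, and one suffices exactly when an end of the path is chosen. If both inner vertices are chosen, one of them can be replaced by the adjacent end.

A *switch* is a finite set of hard and soft points, with a distinguished hard point called its *output*. It carries integer *levels* $l_i$, *thresholds* $\theta_i$ and symmetric *heights* $\eta_{ij}$ for $i\ne j$. Put

$$\sigma_{ij}:=\eta_{ij}+\max\{l_i,l_j\}.$$

We say that $j$ *satisfies* $i$ if $j=i$ or $\sigma_{ij}\le\theta_i$. This relation is unchanged if a constant is added to all levels and thresholds, or to all heights and thresholds. A subset is *admissible* if every hard point is satisfied by one of its members. Its *loss* is the number of soft points outside it.

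We define switches $G_t$, $t\ge0$, with two properties:

- All heights and all differences $\theta_i-l_i$ are at most $7m+1$.
- The level of every point other than the output exceeds that of the output by at least $4m$.

The switch $G_0$ consists of an output of level $0$ and a soft point of level $4m$. We call them partners. Their height is $0$, and both have threshold $4m$.

For $t\ge1$, take copies $G^a$ and $G^{e,a}$ of $G_{t-1}$, one for each vertex of $\Gamma'$. In each copy, subtract $7m+2$ from all heights and thresholds. Then shift its levels and thresholds so that its output has the level shown below. Add hard points $y_{e,a}$, $y_e$, $u$ and $o$. The output of $G_t$ is $o$.

| Point | Level | Threshold |
|---|---|---|
| output of $G^a$ | $-2m-2a$ | inherited |
| output of $G^{e,a}$ | $-a$ | inherited |
| $y_{e,a}$ for $a\in e\in E$ | $-2m-2a$ | $-a$ |
| $y_e$ for $e\in E$ | $-m-1$ | $m-1$ |
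| $u$ | $-4m-1$ | $-m$ |
| $o$ | $-8m-1$ | $-m$ |

For two points not in the same copy, the height is that of the smallest of the following sets containing both.

| Set | Height |
|---|---|
| $C_{e,a}:=G^{e,a}\cup\{y_{e,a}\}$ | $0$ |
| $B_e:=C_{e,a}\cup C_{e,b}\cup\{y_e\}$ for $e=\{a,b\}$ | $m$ |
| $R_0:=\{u\}\cup\bigcup_eB_e$ | $2m$ |
| $R_a:=R_{a-1}\cup G^a$ for $a=1,\dots,m$ | $2m+a$ |
| $G_t:=R_m\cup\{o\}$ | $3m+1$ |

Both properties are preserved, and the heights satisfy the ultrametric inequality. All numbers have absolute value $O(m(t+1))$, and $\nu^t\le\#G_t\le2(2\nu)^t$. Put $n_0:=1$ and $n_t:=\nu n_{t-1}+1$.

**Lemma 4.1 (switching)**
*Every admissible subset of $G_t$ has at least $n_t$ points. Some admissible set of $n_t$ points has loss $0$. The least loss of an admissible set of $n_t$ points containing the output is $K^t$.*

**Proof:** The case $t=0$ is clear. For $t\ge1$ we first determine which points satisfy which.

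(i) A point $i$ of a copy is not satisfied by any $j$ outside that copy, since $\sigma_{ij}\ge l_i>\theta_i$.

(ii) The points $o$ and $u$ satisfy each other, as $\sigma_{ou}=-m$. All other points have level at least $-4m$ and do not satisfy $o$.

(iii) The point $u$ satisfies $y_{e,a}$ and $y_e$, with $\sigma=-2a$ and $\sigma=m-1$, respectively. The point $o$ satisfies neither, the values being $m+1-2a$ and $2m$.

(iv) Among the points of the copies, exactly the outputs of $G^{e,a}$ and $G^a$ satisfy $y_{e,a}$. Indeed, points that are not outputs of copies have nonnegative levels and give $\sigma\ge0$. The output of $G^{e,a}$ gives $-a$. The output of any other $G^{e',b}$ gives at least $m-b\ge0$. The output of $G^b$ gives

$$b-2\min\{a,b\}=-a+|a-b|.$$

(v) Among the points of the copies, exactly the outputs of the two $G^{e,a}$, $a\in e$, satisfy $y_e$. These give $\sigma=m-a$. Points that are not outputs of copies give at least $m$. The output of $G^{e',b}$ with $e'\ne e$ gives $2m-b\ge m$, and that of $G^b$ gives at least $m+b-1\ge m$.

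By (i), (ii) and induction, an admissible set has at least $n_{t-1}$ points in each copy and at least one in $\{o,u\}$. This proves the first assertion. For the second, take $u$ together with an admissible set of $n_{t-1}$ points and loss $0$ in every copy.

An admissible set of $n_t$ points containing $o$ consists of $o$ and admissible sets of exactly $n_{t-1}$ points in the copies. By (ii)–(v), a set of this form is admissible if and only if the copies whose outputs it contains form a vertex cover of $\Gamma'$. Each of these copies contributes at least $K^{t-1}$ to the loss. This value is attainable in the copies of a minimum vertex cover, with loss $0$ in the others. Hence the least loss is $K^t$. □

Now let $t\ge1$. Take $b\ge1$ disjoint copies of $G_t$, with height $7m+2$ between different copies. Lower the thresholds of their $b$ outputs by one, so that each of them is satisfied only by itself. Let $N$ be the total number of points, put $n:=bn_t$, and let $M$ be the least power of two with $M\ge N^3$.

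Order the points so that each of the nested sets above, at every depth, is an interval. Place them in this order at positions $\xi_i\in\mathbb R$, with a gap $M^{\eta_{ij}}$ between neighbours $i$ and $j$. Define

$$d_{ij}:=|\xi_i-\xi_j|,\qquad w_i:=M^{l_i},\qquad p_i:=\begin{cases}M^{-\theta_i},&i\text{ soft},\\N^{-2}M^{-\theta_i},&i\text{ hard}.\end{cases}\tag{8}$$

These data can be computed in time polynomial in $N$.

**Proposition 4.2 (minimal distance)**
*For the data (8),*

$$bK^t\le D_n^{\min}\le bK^t+1.$$

*Moreover, $D(S)\ge bK^t/2$ whenever $1\le\#S\le n+b/2$.*

**Proof:** The largest gap between $i$ and $j$ is $M^{\eta_{ij}}$. Hence

$$M^{\sigma_{ij}}\le c_{ij}\le NM^{\sigma_{ij}}.$$

A satisfied hard point therefore contributes at most $1/N$ to $D(S)$. An unsatisfied one contributes at least $M/N^2\ge N\ge bK^t$.

By (i) above, the two points of a copy of $G_0$ are satisfied by no other point. They are also neighbours on the line. So if $S$ is admissible, every soft point outside $S$ has its partner in $S$ and contributes exactly $1$. Thus $D(S)$ lies between the loss of $S$ and that loss plus one.

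An admissible set contains the output and at least $n_t$ points of each of the $b$ copies. The first assertion now follows from Lemma 4.1. If an admissible set has at most $n+b/2$ points, then at least $b/2$ copies contain exactly $n_t$ of them. This gives the second assertion. □

## 5 Hardness Results

It remains to realize the data (8) by scenarios. This is the only place where the growth function enters.

**Lemma 5.1 (realization)**
*If $H$ is not doubling, the data (8) form an $h$-instance in $(\mathbb R^2,\|\cdot\|_\infty)$.*

**Proof:** Translate the positions so that they span $[0,\Lambda]$. Put

$$\alpha:=\min_{i\ne j}d_{ij}/\Lambda,\qquad W:=\max_iw_i/\min_iw_i.$$

There is $r>0$ with $H((1+\alpha)r)\ge WH(r)$. Otherwise $H$ would be doubling with constant $W^k$, where $(1+\alpha)^k\ge2$.

By continuity there are $r_i\in[r,(1+\alpha)r]$ with $H(r_i)=H(r)w_i/\min_jw_j$. Take $\omega_0:=0$ and

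$$\omega_i:=(r_i,\ r\xi_i/\Lambda).$$

Then $\|\omega_i\|_\infty=r_i$. For $i\ne j$ we have $|r_i-r_j|\le\alpha r\le rd_{ij}/\Lambda$, and hence $\|\omega_i-\omega_j\|_\infty=rd_{ij}/\Lambda$. □

We use the following consequence of [1,18]. There are constants $\gamma_0>0$ and $\Delta_0$ and a polynomial-time map from 3-CNF formulas to pairs $(\Gamma,k)$, where $\Gamma$ has maximum degree at most $\Delta_0$. If the formula is satisfiable, then $\operatorname{vc}(\Gamma)\le k$. Otherwise $\operatorname{vc}(\Gamma)\ge(1+\gamma_0)k$.

The exponential time hypothesis (ETH) [14] implies that satisfiability of 3-CNF formulas in $L$ variables cannot be decided in time $2^{o(L)}$. Its randomized version concerns algorithms with bounded error.

**Theorem 5.2 (hardness)**
*Let $H$ be nondoubling and $\delta\in(0,1]$. Suppose that a polynomial-time algorithm returns, for every $h$-instance in $(\mathbb R^2,\|\cdot\|_\infty)$, a set $S$ with*

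$$\#S\le n+n^{1-\delta},\qquad D(S)\le\rho(N)\,D_n^{\min}.$$

*(a) If $\rho$ is bounded, then P = NP.*

*(b) There is $\beta>0$, depending only on $\delta$, such that ETH fails if $\rho(N)\le N^{\beta/\log\log N}$ for all large $N$.*

*For randomized algorithms, with running time and $D(S)$ taken in expectation, (b) holds with randomized ETH.*

**Proof:** Map a formula in $L$ variables, without repeated clauses, to $(\Gamma,k)$. Then $\nu\le L^{O(1)}$. We may assume $0<\#E\le\Delta_0k$, since otherwise the answer is evident. Put $K_0:=\#E+k$ and $\gamma:=\gamma_0/(\Delta_0+1)$. Then $K\le K_0$ if the formula is satisfiable, and $K\ge(1+\gamma)K_0$ if it is not.

Build the data (8) with $b:=(2n_t)^{\lceil1/\delta\rceil}$. Then $n^{1-\delta}\le b^{1-\delta}n_t\le b/2$. By Lemma 5.1 the algorithm applies. Proposition 4.2 shows that its output satisfies

$$D(S)\le2\rho(N)\,bK_0^t\qquad\text{or}\qquad D(S)\ge\tfrac12(1+\gamma)^t\,bK_0^t$$

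in the satisfiable and the unsatisfiable case, respectively. So it decides satisfiability whenever

$$4\rho(N)<(1+\gamma)^t.\tag{9}$$

For (a), a constant $t$ suffices, and $N$ is polynomial in $L$.

For (b), take $t:=\lceil\sqrt L\,\rceil$. Then $t\le\log N\le C_\delta\,t\log L$ for a constant $C_\delta$. Hence the total running time is $2^{o(L)}$. Moreover $\log\log N\ge\frac12\log L$, so that

$$t\ge\frac{\log N}{2C_\delta\log\log N}.$$

Thus (9) holds for large $L$ if $\beta<\log(1+\gamma)/(2C_\delta)$.

In the randomized case, Markov's inequality and repetition give an algorithm with bounded error. This costs constant factors in the ratio and in the running time. □

Proposition 2.1 and Theorems 3.7 and 5.2 answer the question posed in the introduction.

**Corollary 5.3 (dichotomy)**
*Unless P = NP, problem (2) admits a deterministic polynomial-time constant-factor approximation on $h$-instances if and only if $\max\{1,h\}$ is doubling. If this function is not doubling and randomized ETH holds, then in expected polynomial time the expected ratio $N^{O(\log\log\log N/\log\log N)}$ is attainable, whereas $N^{\beta/\log\log N}$ is not, for an absolute constant $\beta>0$.*

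**Example 5.4 (exponential growth)**
For $h(r)=2^r-1$, the hardness persists if the scenarios are given by their coordinates. Scale the positions $\xi_i\in[0,\Lambda]$ to integers with gaps at least $\log W$. Then the points

$$\omega_i=\big(\Lambda+\log(w_i/\min\nolimits_jw_j),\ \xi_i\big)$$

realize (8). Their coordinates are integers of polynomial bit length.

The probabilities in (8) range over many orders of magnitude, and Theorem 5.2 makes no claim about equally likely scenarios. Algorithm 3.6 has a running time of high polynomial degree and serves to locate the limit of approximability. Whether the factor $\log\log\log N$ in its exponent can be removed remains open.
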